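# Alternating Minimization Lowers the Rank of Greedy Algorithms for Rank-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the rank that greedy and local search algorithms need in order to solve $\min_{\mathrm{rank}(A)\le r^*}R(A)$ for a convex function $R$. Axiotis and Sviridenko (2021) sped up the Greedy algorithm by replacing its inner problem with one step of alternating minimization. We show that this change also lowers the rank. Let $\kappa$ be the rank-restricted condition number, and let $\ell=\log\frac{R(\mathbf 0)-R(A^*)}{\epsilon}$, where $A^*$ is the target and $\epsilon$ the error. Their Fast Greedy algorithm needs rank at most $4\kappa(r^*+\ell)$, and this is tight up to a constant. In contrast, Greedy needs rank $\Omega(\kappa r^*\ell)$ and Local Search needs rank $\Omega(r^*\min\{\kappa\ell,\kappa^2\})$, even on noiseless least squares problems. The last bound proves a conjecture of Axiotis and Sviridenko. The improvement survives when each inner problem receives only one gradient step, and a variant that skips unprofitable insertions has rank $O(\kappa r^*)$ at every accuracy.

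## 1 Introduction

Let $R:\mathbb R^{m\times n}\to\mathbb R$ be differentiable and convex, and let $r^*\ge1$ be an integer. The rank-constrained convex optimization problem is

$$\min_{\mathrm{rank}(A)\le r^*}R(A).\tag{1}$$

Since (1) is NP-hard (Natarajan, 1995; Foster et al., 2015), one fixes a target $A^*$ of rank at most $r^*$ and looks for a matrix $A$ of somewhat larger rank $r$ with $R(A)\le R(A^*)+\epsilon$. Throughout, we write

$$\Delta_0=R(\mathbf 0)-R(A^*),\qquad 0<\epsilon\le\Delta_0,\qquad \ell=\log(\Delta_0/\epsilon).$$

The Greedy algorithm of Shalev-Shwartz et al. (2011) maintains $A=UV^\top$. It appends the top singular vectors of the gradient to $U$ and $V$, and then minimizes $R(UXV^\top)$ over $X$. For their experiments, Axiotis and Sviridenko (2021) replaced the last step by a minimization over one factor, alternating between $U$ and $V$. They called the result Fast Greedy and observed that their guarantee for Greedy carries over.

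We ask whether this change, which was made for speed, affects the rank that is needed. It does, by a factor of order $\min\{r^*,\ell\}$. Our contribution has two parts:

1. We prove that for Fast Greedy the quantities $r^*$ and $\ell$ add instead of multiplying. The same holds with inexact inner optimization, and a lazy insertion rule removes $\ell$ from the rank.
2. We prove matching lower bounds for Fast Greedy, Greedy and Local Search. Thus the gap is a property of the algorithms themselves.

| Algorithm | Previous upper bound | Worst-case rank (this work) |
|---|---|---|
| Greedy | $O(\kappa r^*\ell)$ | $\Theta(\kappa r^*\ell)$ |
| Local Search (best iterate) | $O(r^*\min\{\kappa\ell,\kappa^2\})$ | $\Theta(r^*\min\{\kappa\ell,\kappa^2\})$ |
| Fast Greedy | $O(\kappa r^*\ell)$ | $\Theta(\kappa(r^*+\ell))$ |
| Lazy Fast Greedy (new) | none | $O(\kappa r^*)$ |

*Table 1: The rank from which error $\epsilon$ is guaranteed. The lower bounds assume that $r^*\ge2$ and that $\kappa$ and $\ell$ exceed absolute constants.*

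**The rank-restricted condition number.** All these bounds involve the ratio $\kappa=\kappa_{r+r^*}$ of the smoothness and strong convexity constants of $R$ along directions of rank at most $r+r^*$ (Definition A.1). Shalev-Shwartz et al. (2011) obtained a rank proportional to $1/\epsilon$. Logarithmic dependence was shown by Khanna et al. (2017) and by Axiotis and Sviridenko (2021). The latter also proved the bound $O(r^*\kappa^2)$ for Local Search and conjectured that it is tight.

The best general bound we know of is $O(r^*(\kappa+\ell))$, obtained through adaptive regularization by Axiotis and Sviridenko (2022). They asked for an efficient algorithm with rank $O(r^*\kappa)$, and Lazy Fast Greedy is one. For the sparse analogue of (1), Lin et al. (2026) give conditional hardness evidence that linear dependence on $\kappa$ is necessary.

**Alternating minimization.** For quadratic objectives, Fast Greedy is close to the two-dimensional case of the AMEn method of Dolgov and Savostyanov (2013), which enriches alternating least squares with residual directions. Their analysis compares the method with steepest descent and does not bound its rank in terms of $r^*$. Olikier et al. (2023) use the fact that one partial gradient vanishes after each alternating step to obtain convergence rates to stationarity. We use this fact too.

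**Why the rank improves.** Following Axiotis and Sviridenko (2021), we split $A^*$ by projecting onto the current column and row spaces. The part that lies outside only one of the two spaces may have rank of order $r^*$. Greedy repairs it one rank at a time, whereas an alternating step acts on all of it at once. Insertions are then needed only for the part outside both spaces.

We bound the effect of that part by a function of the singular values of $A^*$ that does not depend on the current spaces. Each singular value then accounts for $O(\kappa)$ iterations in total. The idea of treating the coefficients of the target scale by scale goes back at least to the analysis of Orthogonal Matching Pursuit by T. Zhang (2011).

**Roadmap.** Section 2 states the algorithms and theorems. Section 3 gives two consequences. The proofs of the theorems are in the Appendix.

## 2 Algorithms & Theoretical Guarantees

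Section 2.1 treats Fast Greedy, Section 2.2 treats Greedy and Local Search, and Section 2.3 treats two variants of Fast Greedy.

We write $\mathrm{im}(U)$ for the column span of $U$. A *top singular pair* of $G$ consists of unit vectors $u,v$ with $|u^\top Gv|=\|G\|_2$. We say that $R$ has *condition number at most $\kappa$* if it is $\mu$-strongly convex and $\kappa\mu$-smooth on the whole space for some $\mu>0$. This implies $\kappa_s\le\kappa$ for all $s$. Our upper bounds use only the restricted condition number, while our hard instances satisfy the unrestricted condition.

### 2.1 Fast Greedy

> **Algorithm 1: Fast Greedy$(r)$** (Axiotis and Sviridenko, 2021)
>
> Start with $U,V$ having no columns. For $t=0,\dots,r-1$:
>
> 1. Compute a top singular pair $u,v$ of $\nabla R(UV^\top)$.
> 2. Set $U\leftarrow(U\ \ u)$ and $V\leftarrow(V\ \ v)$.
> 3. If $t$ is even, set $U\leftarrow\arg\min_XR(XV^\top)$. Otherwise, set $V\leftarrow\arg\min_XR(UX^\top)$.
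>
> Return $UV^\top$.

**Theorem 2.1 (Fast Greedy analysis).** *Let $A^*$ be any matrix of rank at most $r^*$. For any integer*

$$r\ge4\kappa_{r+r^*}\,(r^*+\ell),$$

*the output $A$ of Fast Greedy$(r)$ satisfies $R(A)\le R(A^*)+\epsilon$.*

The proof is in Appendix A.2. The Fast Local Search algorithm of Axiotis and Sviridenko (2021) starts from this output and accepts only improvements, so it has the same guarantee.

Both terms of the bound are necessary.

**Theorem 2.2 (Fast Greedy lower bound).** *There are absolute constants $c,C>0$ such that the following holds for all $\kappa\ge C$ and all integers $r,r^*\ge1$. There is a function $R$ of condition number at most $\kappa$, with minimum value $0$ attained at a matrix of rank at most $r^*$, on which Fast Greedy$(r)$ returns a matrix $A$ of rank $r$ with*

$$R(A)\ge c\,e^{-Cr/\kappa}R(\mathbf 0).$$

*If $r\le c\kappa r^*$, there is such a function with $R(A)\ge R(\mathbf 0)/2$.*

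The proof is in Appendix A.5. Necessity of the term $\kappa r^*$ is a familiar phenomenon from sparse regression (Foster et al., 2015). The new part is the term $\kappa\ell$.

### 2.2 Greedy and Local Search

Greedy$(r)$ is Algorithm 1 with Step 3 replaced by

$$U\leftarrow UX,\qquad\text{where }X\text{ minimizes }R(UXV^\top).$$

Local Search$(r)$ also starts from $\mathbf 0$ and uses this inner problem, but it may run for any number of iterations. Between Steps 1 and 2 it discards all but the $r-1$ largest singular values of $UV^\top$, and takes $U,V$ from the compact SVD of the result. Its first $r$ iterations discard nothing.

**Theorem 2.3 (Greedy and Local Search lower bounds).** *There are absolute constants $c,C>0$ such that the following holds for all $\kappa\ge C$ and all integers $r>r^*\ge2$. There is a least squares objective $R$ of condition number at most $\kappa$, with minimum value $0$ attained at a matrix of rank at most $r^*$, on which Greedy$(r)$ returns a matrix $A$ of rank $r$ with*

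$$R(A)\ge c\,e^{-Cr/(\kappa r^*)}R(\mathbf 0).$$

*If $r\le c\kappa^2r^*$, every iterate of Local Search$(r)$ satisfies the same inequality.*

The proof is in Appendix A.4. The second statement establishes the $\Omega(r^*\kappa^2)$ bound conjectured in Appendix A.4 of Axiotis and Sviridenko (2021), for every $r^*\ge2$ and from the algorithm's own starting point. Neither lower bound theorem relies on tie-breaking.

### 2.3 Algorithmic adjustments

**Lazy insertion.** The term $\kappa\ell$ in Theorem 2.1 pays for iterations in which the alternating step does the work. Such iterations need not increase the rank.

> **Algorithm 2: Lazy Fast Greedy$(r,q)$**, for an integer $q\ge1$
>
> Start with $U,V$ having no columns. For $t=0,\dots,qr-1$:
>
> 1. Tentatively perform Step 3 of Algorithm 1 alone. Let $D_t^0$ be the decrease in $R$.
> 2. From the same starting point, tentatively perform Steps 1–3. Let $D_t^1$ be the decrease in $R$.
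> 3. Keep the second result if $D_t^1\ge qD_t^0$, and the first otherwise.
> 4. Stop if $U$ has $r$ columns.
>
> Return $UV^\top$.

Since $D_t^1\ge D_t^0$, the case $q=1$ is Fast Greedy.

**Theorem 2.4 (Lazy Fast Greedy analysis).** *Let $A^*$ be any matrix of rank at most $r^*$. For any integer $r\ge4\kappa_{r+r^*}(r^*+\ell/q)$, the output $A$ of Algorithm 2 satisfies $R(A)\le R(A^*)+\epsilon$.*

The proof is in Appendix A.2. Taking $q=\max\{1,\lceil\ell/r^*\rceil\}$ gives rank $\lceil8\kappa r^*\rceil$ within $O(\kappa(r^*+\ell))$ iterations.

**Inexact inner optimization.** In practice, Step 3 is run for only a few iterations. Let $A_t$ be the iterate before iteration $t$. Let $S_t$ be the linear space of matrices over which Step 3 searches, and let $\mathcal P_t$ be the orthogonal projection onto it. Call an update $A_{t+1}\in S_t$ *adequate* if

$$R(A_t)-R(A_{t+1})\ge\frac{\|\mathcal P_t\nabla R(A_t)\|_F^2}{2\rho^+_{r+r^*}}\qquad\text{and}\qquad\langle\nabla R(A_{t+1}),A_{t+1}-A_t\rangle\le0.\tag{2}$$

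In words, the update achieves the decrease guaranteed for one gradient step and does not overshoot.

Minimizing $R$ over $A_t+\mathcal K$ is adequate for any subspace $\mathcal K\subseteq S_t$ containing $\mathcal P_t\nabla R(A_t)$. This covers one gradient step with exact line search. For least squares it also covers any positive number of LSQR iterations, provided they start from $A_t$ and the fixed factor is orthonormalized.

**Theorem 2.5 (inexact analysis).** *Suppose that Step 3 of Algorithm 1 makes any adequate update. For any $A^*$ of rank at most $r^*$ and any integer $r\ge9\kappa_{r+r^*}(r^*+4\ell)$, the output satisfies $R(A)\le R(A^*)+\epsilon$.*

The proof is in Appendix A.3.

## 3 Optimization Applications

### 3.1 Solutions that are approximately low rank

Fast Greedy does not use $r^*$, $\kappa$ or $\epsilon$, so a single run competes with all targets. Suppose that $R$ has condition number at most $\kappa$, and normalize it so that $\min R=0$ and $R(\mathbf 0)=1$. Theorem 2.1 with $r^*=\ell=k$ gives

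$$R(A_r)\le\min_{\mathrm{rank}(B)\le k}R(B)+e^{-k},\qquad k=\lfloor r/(8\kappa)\rfloor.$$

For example, if the best rank-$k$ error is at most $e^{-k}$, then Fast Greedy has error $O(e^{-r/(8\kappa)})$ without any truncation. The multiplicative bound $O(\kappa r^*\ell)$ gives only $e^{-\Omega(\sqrt{r/\kappa})}$.

### 3.2 Increasing the rank at stationary points

Another common strategy is to optimize both factors locally after each insertion, as in the greedy low-rank learning procedure of Li et al. (2020).

**Corollary 3.1.** *Let $A_0=\mathbf 0$. Suppose that each $A_{t+1}=UV^\top$ comes from a stationary point of $(U,V)\mapsto R(UV^\top)$ with $t+1$ columns, and that $R(A_{t+1})\le\min_\eta R(A_t+\eta uv^\top)$ for a top singular pair $u,v$ of $\nabla R(A_t)$. If $r\ge4\kappa_{r+r^*}r^*$, then $R(A_r)\le R(A^*)$ for every $A^*$ of rank at most $r^*$.*

The proof is in Appendix A.2. By comparison, in the positive semidefinite setting, spurious second-order points can exist up to rank of order $\kappa^2$ even when $r^*=1$ (R. Y. Zhang, 2022).

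## 4 Conclusions

One alternating step per insertion changes the worst-case rank of the greedy method from $\Theta(\kappa r^*\ell)$ to $\Theta(\kappa(r^*+\ell))$. The removal step of Local Search, on the other hand, improves the worst case only once $\ell$ is of order $\kappa$ or larger.

These are worst-case results under restricted strong convexity, and we have not optimized the constants in the lower bounds. Our instance forcing the term $\kappa\ell$ for Fast Greedy comes from convex interpolation and need not be quadratic. We leave open whether this term is necessary for least squares.

## A Appendix

### A.1 Preliminaries and Notation

We write $\mathbf 1_i$ for a standard basis vector and $x_+=\max\{x,0\}$. For an orthogonal projection $P$, we write $P^\perp=I-P$.

**Definition A.1.** The constants $\rho_s^-$ and $\rho_s^+$ are respectively the largest and smallest numbers for which

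$$\frac{\rho_s^-}{2}\|B-A\|_F^2\le R(B)-R(A)-\langle\nabla R(A),B-A\rangle\le\frac{\rho_s^+}{2}\|B-A\|_F^2$$

whenever $\mathrm{rank}(B-A)\le s$. The rank-restricted condition number is $\kappa_s=\rho_s^+/\rho_s^-$.

We use two known facts.

**Lemma A.2 (Nesterov, 2004, Theorem 2.1.5).** *If $f$ is convex and $\rho$-smooth on a Euclidean space, then*

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2\rho}\|\nabla f(x)-\nabla f(y)\|^2.$$

**Lemma A.3 (Taylor et al., 2017, Theorem 4).** *Let $0\le\mu<\rho$, and let $(A_i,G_i,R_i)$ be finitely many triples. There is a $\mu$-strongly convex, $\rho$-smooth function with $R(A_i)=R_i$ and $\nabla R(A_i)=G_i$ if and only if, for all $i,j$,*

$$R_i-R_j-\langle G_j,A_i-A_j\rangle\ge\frac\mu2\|A_i-A_j\|_F^2+\frac{\|G_i-G_j-\mu(A_i-A_j)\|_F^2}{2(\rho-\mu)}.$$

### A.2 Proof of Theorems 2.1 and 2.4 (fast greedy)

In this section and the next, put $\mu=\rho^-_{r+r^*}$, $\rho=\rho^+_{r+r^*}$ and $\kappa=\rho/\mu$. For the iterates, write

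$$G_t=\nabla R(A_t),\qquad\Delta_t=R(A_t)-R(A^*),\qquad D_t=\Delta_t-\Delta_{t+1}.$$

Let $A^*=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD, and define

$$\phi(g)=\sum_i\sigma_i\left(g-\frac{\mu\sigma_i}2\right)_+,\qquad g\ge0.$$

The first lemma shows that $\phi$ controls the part of $A^*$ outside both current spaces.

**Lemma A.4.** *Let $\mathrm{rank}(A)\le r$, and let $P,Q$ be orthogonal projections with $A=PAQ$. Put $G=\nabla R(A)$, $N=P^\perp A^*Q^\perp$ and $T=A^*-A-N$. Then*

$$R(A)-R(A^*)\le\phi(\|G\|_2)-\langle G,T\rangle-\frac\mu4\|T\|_F^2.$$

*Proof.* We have

$$T=P(A^*-A)Q+PA^*Q^\perp+P^\perp A^*Q.$$

These three terms and $N$ are mutually orthogonal. Let $a_i=\|P^\perp u_i\|_2$ and $b_i=\|Q^\perp v_i\|_2$, which lie in $[0,1]$. Then

$$\begin{aligned}\|N\|_F^2+\tfrac12\|T\|_F^2&\ge\tfrac12\left(\|P^\perp A^*\|_F^2+\|A^*Q^\perp\|_F^2\right)\\&=\tfrac12\sum_i\sigma_i^2(a_i^2+b_i^2)\ \ge\ \sum_i\sigma_i^2a_ib_i.\end{aligned}$$

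Since $N=\sum_i\sigma_i(P^\perp u_i)(Q^\perp v_i)^\top$, we also have $-\langle G,N\rangle\le\|G\|_2\sum_i\sigma_ia_ib_i$. Restricted strong convexity now gives

$$\begin{aligned}R(A)-R(A^*)&\le-\langle G,N+T\rangle-\frac\mu2\left(\|N\|_F^2+\|T\|_F^2\right)\\&\le\sum_ia_ib_i\,\sigma_i\left(\|G\|_2-\frac{\mu\sigma_i}2\right)-\langle G,T\rangle-\frac\mu4\|T\|_F^2.\end{aligned}$$

The sum is at most $\phi(\|G\|_2)$ because $0\le a_ib_i\le1$. ∎

The second lemma turns inequalities of this kind into iteration counts.

**Lemma A.5.** *Let $\alpha>0$, $\beta\ge0$ and $\Delta_0=\delta_0\ge\delta_1\ge\dots\ge\delta_s\ge\epsilon$. The number of indices $t<s$ satisfying*

$$\delta_t\le\phi\left(\sqrt{\alpha(\delta_t-\delta_{t+1})}\right)+\beta(\delta_t-\delta_{t+1})\tag{3}$$

*is strictly less than $2\alpha r^*/\mu+2\beta\ell$.*

*Proof.* We may assume that some index satisfies (3). Then $\Psi(g)=\phi(g)+\beta g^2/\alpha$ is not identically zero. It is convex and nondecreasing with $\Psi(0)=0$. Hence every $\delta>0$ has a unique preimage $g(\delta)>0$, which increases with $\delta$.

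If $t$ satisfies (3), then $\alpha(\delta_t-\delta_{t+1})\ge g(\delta_t)^2$, and therefore

$$\alpha\int_{\delta_{t+1}}^{\delta_t}\frac{d\delta}{g(\delta)^2}\ge1.$$

Sum over these indices and substitute $\delta=\Psi(g)$. Their number is at most

$$\alpha\int_{g(\epsilon)}^{g(\Delta_0)}\frac{\phi'(g)}{g^2}\,dg+2\beta\log\frac{g(\Delta_0)}{g(\epsilon)}.$$

For the first term,

$$\int_0^\infty\frac{\phi'(g)}{g^2}\,dg=\sum_i\sigma_i\int_{\mu\sigma_i/2}^\infty\frac{dg}{g^2}=\frac{2\,\mathrm{rank}(A^*)}\mu,$$

and the integral over a bounded range is strictly less than $2r^*/\mu$. For the second term, $\Psi(g)/g$ is nondecreasing by convexity, so $g(\Delta_0)/g(\epsilon)\le\Delta_0/\epsilon$. ∎

We can now prove Theorem 2.4. Theorem 2.1 is the case $q=1$.

*Proof of Theorem 2.4.* We first show that every iteration satisfies

$$\Delta_t\le\phi\left(\sqrt{2\rho D_t^1}\right)+2\kappa D_t^0.\tag{4}$$

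Let $t$ be even; the odd case follows by transposition. Let $P,Q$ project onto $\mathrm{im}(U),\mathrm{im}(V)$ at the start of the iteration. The previous iteration optimized $V$, so $PG_t=0$. This also holds for $t=0$, where $P=0$.

Take $T$ from Lemma A.4 and put $T'=P^\perp T=P^\perp A^*Q$. Then $\langle G_t,T\rangle=\langle G_t,T'\rangle$ and $\|T\|_F\ge\|T'\|_F$, so

$$\Delta_t\le\phi(\|G_t\|_2)-\langle G_t,T'\rangle-\frac\mu4\|T'\|_F^2.$$

The matrix $T'$ has rank at most $r^*$, and its rows lie in $\mathrm{im}(V)$. Thus $A_t+T'/(2\kappa)$ is feasible for the step without insertion. By smoothness,

$$D_t^0\ge\frac1{2\kappa}\left(-\langle G_t,T'\rangle-\frac\mu4\|T'\|_F^2\right).$$

Every matrix $A_t+\eta uv^\top$ is feasible for the step with insertion, so $D_t^1\ge\|G_t\|_2^2/(2\rho)$. This proves (4).

Suppose that the output has error greater than $\epsilon$. The errors are nonincreasing, so Lemma A.5 applies to them.

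- In an iteration that inserts, $D_t^1=D_t$ and $D_t^0\le D_t/q$. Taking $(\alpha,\beta)=(2\rho,2\kappa/q)$ shows that there are fewer than $4\kappa(r^*+\ell/q)\le r$ insertions.
- In every iteration, $D_t^1\le qD_t$ and $D_t^0\le D_t$. Taking $(\alpha,\beta)=(2q\rho,2\kappa)$ shows that there are fewer than $4\kappa(qr^*+\ell)\le qr$ iterations.

Neither stopping condition has been met, which is a contradiction. ∎

*Proof of Corollary 3.1.* Stationarity gives $PG_t=0$ and $G_tQ=0$, so $\langle G_t,T\rangle=0$ in Lemma A.4. Also $D_t\ge\|G_t\|_2^2/(2\rho)$. Hence $\Delta_t\le\phi(\sqrt{2\rho D_t})$ for all $t<r$. If $\Delta_r>0$, Lemma A.5 with $\epsilon=\Delta_r$ and $\beta=0$ gives $r<4\kappa r^*$, a contradiction. ∎

### A.3 Proof of Theorem 2.5 (inexact inner optimization)

*Proof.* All matrices in $S_t$ have rank at most $r$, so $R$ is $\rho$-smooth on $S_t$. The first condition in (2) says that $\|\mathcal P_tG_t\|_F^2\le2\rho D_t$. The second condition and Lemma A.2 give $\|\mathcal P_t(G_t-G_{t+1})\|_F^2\le2\rho D_t$. Therefore

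$$\|\mathcal P_tG_{t+1}\|_F^2\le8\rho D_t.$$

Let $t$ be odd, and let $P,Q$ project onto $\mathrm{im}(U),\mathrm{im}(V)$ at the start of iteration $t$. Iteration $t-1$ kept $V$ fixed, so $\|G_tQ\|_F^2\le8\rho D_{t-1}$. The space $S_t$ consists of the matrices with columns in $\mathrm{im}(U\ \ u)$, so $\|PG_t\|_F^2$ and $\|G_t\|_2^2$ are both at most $2\rho D_t$.

In Lemma A.4 we have $P^\perp TQ^\perp=0$. Completing the square gives

$$-\langle G_t,T\rangle-\frac\mu4\|T\|_F^2\le\frac{\|PG_t\|_F^2+\|G_tQ\|_F^2}\mu\le8\kappa(D_{t-1}+D_t).$$

With $E=\Delta_{t-1}-\Delta_{t+1}$, we obtain

$$\Delta_{t-1}=\Delta_t+D_{t-1}\le\phi\left(\sqrt{2\rho E}\right)+9\kappa E.$$

If $\Delta_r>\epsilon$, apply Lemma A.5 to $\Delta_0,\Delta_2,\Delta_4,\dots$. It gives $\lfloor r/2\rfloor<4\kappa r^*+18\kappa\ell$. Since $\kappa r^*\ge1$, this contradicts the assumption on $r$. ∎

### A.4 Proof of Theorem 2.3 (greedy and local search)

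The instance has three ingredients:

- A *chain*, modeled on the worst-case quadratic of Nesterov (2004), reveals a rank-one target one entry at a time.
- At each link, about $\kappa$ *decoys* have larger gradients than the next entry. Misleading coordinates also underlie the sparse lower bounds of Foster et al. (2015) and Axiotis and Sviridenko (2020).
- A *trap* keeps the decoys nonzero after the chain is solved, so that Local Search exchanges smaller entries forever.

**Parameters.** Put $K=\lfloor\kappa/880\rfloor\ge2$, $L=16K$ and $k=\lfloor r^*/2\rfloor$. We use $k$ diagonal blocks. Let $J\ge1$ be minimal with $r-1\le k+kJ(K+1)$. Minimality, together with $r-1\ge2k$, gives

$$k(J+1)\le r-1,\qquad J<1+\frac r{k(K+1)}.\tag{5}$$

We can therefore choose integers $K_1,\dots,K_J\in[0,K]$, separately for each block, so that the numbers $J+1+\sum_jK_j$ add up to $r-1$ over the blocks.

Fix $4\ge c_1>\dots>c_K\ge3$. Let $\omega\in[2^{-J-5},2^{-J-4}]$, with finitely many values excluded below, and put $\eta=\omega/\sqrt J$.

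**One block.** The block contains a core with rows and columns indexed by $0,\dots,J$. Name its entries $x_j=A_{j0}$ for $0\le j\le J$ and $p_j=A_{jj}$ for $1\le j\le J$. Outside the core, the block has diagonal entries $z_{ji}$ (for $1\le j\le J$ and $1\le i\le K_j$), $w$, $y_1$ and $y_2$. Define the residuals

$$\begin{aligned}
&h_0=1-x_0,\qquad h_j=\tfrac12x_{j-1}-x_j,\qquad d=\omega-w,\qquad\pi_j=p_j-\frac d{\sqrt J},\\
&\zeta_{ji}=\sqrt L\,z_{ji}-\frac{c_i}{\sqrt L}h_j-(-1)^ip_j,\qquad\xi_a=\sqrt L\,y_a-\frac{a+2}{\sqrt L}\,d\quad(a=1,2).
\end{aligned}$$

Let $f$ be half the sum of their squares. Then $f(0)\le1$. The function vanishes when $x_j=2^{-j}$, $w=\omega$ and all other variables are zero. This is a matrix of rank two.

**Lemma A.6.** *The Hessian of $f$ has all its eigenvalues in $[1/11,\,5L]$.*

*Proof.* Consider the linear part of the map from variables to residuals. For a unit vector of variables,

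$$\|h\|\le\tfrac32,\quad|d|\le1,\quad\|\pi\|\le2,\quad\|\zeta\|\le\tfrac54\sqrt L+\tfrac32,\quad\|\xi\|\le\sqrt L+1.$$

As $L\ge32$, the squares add up to at most $5L$. For a unit vector of residuals, solving for the variables in order gives

$$\|x\|\le2,\quad|w|\le1,\quad\|p\|\le2,\quad\|z\|\le\tfrac2{\sqrt L}+\tfrac14\|p\|\le1,\quad\|y\|\le1.$$

These squares add up to at most $11$. ∎

For a set $S$ of *active* indices, let $A(S)$ minimize $f$ among blocks supported on $S\times S$ whose unnamed entries are zero. Order the indices of the core and the decoys as follows: core index $0$, the decoys $z_{11},\dots,z_{1K_1}$, core index $1$, the decoys $z_{21},\dots,z_{2K_2}$, and so on, ending with core index $J$. Let $F$ be the set of all these indices.

**Lemma A.7.** *For all but finitely many $\omega$, the following holds for every proper initial segment $S$ of $F$. The matrix $A(S)$ is nonsingular on $S\times S$. The top singular value of its gradient is simple and at least $8\omega$. Appending either of the corresponding singular vectors to $\mathbb R^S$ gives $\mathbb R^{S'}$, where $S'$ is the next initial segment.*

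*Proof.* Since $w=y_1=y_2=0$, we have $d=\omega$ and $\partial_{y_a}f=-(a+2)\omega$. Each active decoy makes its own residual zero. If $p_l$ is active, so are all decoys of level $l$, and hence $p_l=\eta$ and $\pi_l=0$. Otherwise $\pi_l=-\eta$. It follows that

$$|\partial_wf|\le\omega(2+25/L)\le3\omega.$$

If $S$ is empty, the gradient is diagonal. Its entry at $x_0$ is $-1$, and its other entries have magnitude at most $4\omega$. This proves the claim in that case.

Otherwise, $S$ consists of the core indices below some $j\ge1$, the decoys of levels below $j$, and $z_{j1},\dots,z_{ji}$ for some $0\le i\le K_j$. All residuals $h_l$ and $\zeta_{li'}$ with $l>j$ vanish. The active $x$ variables minimize

$$\frac12\sum_{l<j}h_l^2+\frac W2h_j^2,\qquad\text{where }W=1+\sum_{i<i'\le K_j}\frac{c_{i'}^2}L\in[1,2].$$

The only constraint on $h_0,\dots,h_j$ is $x_j=0$, which reads $\sum_{l\le j}2^{l-j}h_l=2^{-j}$. Hence

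$$h_j=\frac{2^{-j}}{1+W\sum_{l<j}4^{l-j}}\ge2^{-J-1}\ge8\omega,\qquad h_l=2^{l-j}Wh_j\quad(l<j).$$

Apart from those at $w,y_1,y_2$, the only gradient entries that can be nonzero are

$$\begin{aligned}
\partial_{z_{ji'}}f&=-c_{i'}h_j\quad(i<i'\le K_j),&\partial_{x_j}f&=-Wh_j,\\
\partial_{p_j}f&=-\eta+\frac{h_j}{\sqrt L}\sum_{i<i'\le K_j}(-1)^{i'}c_{i'},\qquad&\partial_{p_l}f&=-\eta\quad(l>j).
\end{aligned}$$

All these entries lie in distinct columns, so the singular values of the gradient are its row norms. The alternating sum has magnitude at most $4$, which gives $|\partial_{p_j}f|\le2h_j$. Thus core row $j$ has norm in $[h_j,\sqrt8\,h_j]$. The inactive decoys of level $j$ give distinct row norms of at least $3h_j$. Every other row has norm at most $4\omega<h_j$.

If $i<K_j$, the top singular pair is therefore the coordinate pair of $z_{j,i+1}$. If $i=K_j$, it is $u=\mathbf 1_j$ and $v\propto h_j\mathbf 1_0+\eta\mathbf 1_j$. Since $0\in S$ and $\eta\ne0$, each of these two vectors adds core index $j$ to the span.

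Finally, $A(S)$ is triangular. Its diagonal entries on $S$ are $x_0=1-h_0\ge1/2$, the values $p_l=\eta$, and the values

$$z_{li'}=\frac{c_{i'}h_l}L+\frac{(-1)^{i'}p_l}{\sqrt L},\qquad p_l\in\{0,\eta\}.$$

The numbers $h_l$ for $l\le j$ are positive and independent of $\omega$. So these entries are nonzero for all but finitely many $\omega$. ∎

**Lemma A.8.** *Let $S$ consist of $F$ and any subset of the indices of $y_1,y_2$. The gradient at $A(S)$ is diagonal. It has magnitude $(a+2)\omega$ at an inactive $y_a$, at most $2\omega$ at $w$, and zero elsewhere. An active $y_a$ lies in $(0,4\omega/L]$. The part of $A(S)$ on $F\times F$ has all singular values at least $\omega/\sqrt{JL}$.*

*Proof.* All residuals vanish except $d=\omega$ and the $\xi_a$ of inactive variables. This gives the gradient and the values

$$y_a=\frac{(a+2)\omega}L\ \text{ (if active)},\qquad x_j=2^{-j},\qquad p_j=\eta,\qquad|z_{ji}|=\frac\eta{\sqrt L}=\frac\omega{\sqrt{JL}}.$$

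The core is $\begin{pmatrix}1&0\\x'&\eta I\end{pmatrix}$ with $\|x'\|\le1$. Its inverse has spectral norm at most $2/\eta$, so its singular values are at least $\eta/2\ge\eta/\sqrt L$. ∎

*Proof of Theorem 2.3.* Choose one $\omega$ that is valid for all blocks. Give block $b$ the objective $s_b^2f_b(\cdot/s_b)$, where $f_b$ is the function above and $s_b$ is close to $1$. This leaves the Hessian unchanged and multiplies each $A(S)$ and its gradient by $s_b$.

Only finitely many sets $S$ occur. We can thus choose the $s_b$ so that the gradients of different blocks never share a positive singular value, while all strict comparisons below remain valid.

Let $R$ be the sum of the block objectives plus half the sum of squares of all unnamed entries. Its condition number is at most $55L\le\kappa$. Its minimum value is $0$, attained at a matrix of rank $2k\le r^*$.

*Greedy.* Suppose that both factors span $\mathbb R^S$ after an insertion. The inner problem then returns $A(S)$ in each block. By nonsingularity, both factors still span $\mathbb R^S$ afterwards.

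A block whose set $F$ is not yet fully active has a gradient singular value of at least $8\omega$, by Lemma A.7. A finished block has none above $4\omega$, by Lemma A.8. By induction, the first $r-1$ iterations activate exactly the sets $F$ of all blocks. The next iteration activates a $y$ variable, because $3\omega>2\omega$. The output has rank $r$, and every $w$ variable is zero.

*Local Search.* Its first $r$ iterations agree with those of Greedy. For small enough $c$, the assumption $r\le c\kappa^2r^*$ implies $r\le k(K^2-1)$. Then (5) gives $J<K$, which is equivalent to

$$\frac{4\omega}L<\frac\omega{\sqrt{JL}}.$$

Suppose that all sets $F$ and exactly one $y$ variable are active. By Lemma A.8, the top singular pair of the gradient belongs to an inactive $y$ variable, and truncation removes the active one. The next iterate therefore has the same form. Every $w$ variable stays zero forever.

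*The error.* Whenever all $w$ variables are zero,

$$R(A)\ge\frac{\omega^2}2\sum_bs_b^2\ge2^{-2J-11}R(\mathbf 0).$$

Since $k\ge r^*/3$ and $K+1>\kappa/880$, (5) gives $J<1+2640\,r/(\kappa r^*)$. The theorem follows. ∎

### A.5 Tightness of the analysis: proof of Theorem 2.2

**The term $\kappa r^*$.** Take $K$ and $L$ as above, and choose distinct $c_{bi}\in[3,4]$ for $b\le r^*$ and $i\le K$. With diagonal entries $x_b$ and $z_{bi}$, let

$$R(A)=\frac12\sum_b(1-x_b)^2+\frac12\sum_{b,i}\left(\sqrt L\,z_{bi}-\frac{c_{bi}}{\sqrt L}(1-x_b)\right)^2+\frac12\sum_{i\ne j}A_{ij}^2.$$

The estimates of Lemma A.6 bound the condition number by $\kappa$. The minimizer has rank $r^*$ and value $0$, and $R(\mathbf 0)\le r^*$.

Suppose that the fixed factor spans a set of $z$ coordinates. Step 3 then returns the diagonal matrix with $z_{bi}=c_{bi}/L$ on that set and zeros elsewhere. Its gradient is diagonal, with magnitude $c_{bi}\ge3$ at each remaining $z_{bi}$ and at most $2$ at each $x_b$.

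Thus the first $Kr^*$ iterations select only $z$ coordinates. For $r\le Kr^*$, the output has rank $r$ and value at least $r^*/2\ge R(\mathbf 0)/2$.

**The term $\kappa\ell$.** We prescribe a trajectory and apply Lemma A.3. Along it, alternating minimization converges slowly in a $2\times2$ core, while every insertion goes to a new diagonal decoy.

Put $\tau=43008/\kappa\le1/2$, $s_t=(1-\tau)^t$ and $a_t=(1,s_t)^\top$. All matrices consist of a core and $r$ further diagonal entries. For odd $t$, define

$$C_t=a_{t+1}a_t^\top,\qquad H_t=s_t\begin{pmatrix}-s_t&1\\0&0\end{pmatrix}.$$

For even $t$, use the transposes of these expressions. For $1\le t\le r$, set

$$\begin{aligned}
A_t&=C_t\oplus\mathrm{diag}\left(\frac{\tau s_t^2}{s_1},\dots,\frac{\tau s_t^2}{s_{t-1}},0,\dots,0\right),\\
G_t&=H_t\oplus\mathrm{diag}(0,\dots,0,-2s_t,\dots,-2s_r),\qquad R_t=\tfrac58s_t^2.
\end{aligned}$$

Add two triples supported on the core, and write $s_\infty=0$:

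$$(A_0,G_0,R_0)=(\mathbf 0,\,-3\,\mathbf 1_1a_1^\top,\,2),\qquad(A_\infty,G_\infty,R_\infty)=(\mathbf 1_1\mathbf 1_1^\top,\,\mathbf 0,\,0).$$

**Lemma A.9.** *Let $B_{ij}=R_i-R_j-\langle G_j,A_i-A_j\rangle$. For all $i,j\in\{0,\dots,r,\infty\}$,*

$$\|A_i-A_j\|_F^2\le56B_{ij},\qquad\|G_i-G_j\|_F^2\le96B_{ij}/\tau.$$

*Proof.* Note that $\langle G_j,A_j\rangle=0$ for every $j$. We first treat distinct nonzero indices, and claim that

$$B_{ij}\ge\tfrac18|s_i^2-s_j^2|.\tag{6}$$

This is immediate if one index is $\infty$, because $B_{i\infty}=\frac58s_i^2$ and $B_{\infty j}=\frac38s_j^2$.

For finite indices, both off-diagonal entries of $C_i$ are at most $s_i$. Hence

$$-\langle G_j,A_i\rangle\ge s_j(s_j-s_i)+2\tau(i-j)_+s_i^2,$$

and so

$$B_{ij}\ge\tfrac12(s_i-s_j)^2+\tfrac18(s_i^2-s_j^2)+2\tau(i-j)_+s_i^2.$$

This proves (6) for $i<j$. For $i>j$, put $\lambda=s_i/s_j$. Bernoulli's inequality gives $\tau(i-j)\ge1-\lambda$. Therefore

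$$B_{ij}-\tfrac18(s_j^2-s_i^2)\ge s_j^2(1-\lambda)\left(2\lambda^2-\tfrac34\lambda+\tfrac14\right)\ge0,$$

which completes the proof of (6).

Now let $1\le j<i\le\infty$ and $E=s_j^2-s_i^2$. Then $\tau s_j^2\le E\le1$. We bound the squared distances term by term.

- Each off-diagonal core entry of $A_i-A_j$ has square at most $s_j^2-s_{i+1}^2\le2E$.
- The lower right core entry has square $(1-\tau)^2E^2\le E$.
- The decoy part of $A_t$ is nonnegative and has squared norm at most $\tau s_t^2$. So the decoys contribute at most $2E$ to $\|A_i-A_j\|_F^2$.
- The core of $G_i-G_j$ has squared norm at most $8s_j^2\le8E/\tau$.
- Its decoy part has squared norm at most $4\sum_{j\le l<i}s_l^2\le4E/\tau$.

Thus $\|A_i-A_j\|_F^2\le7E$ and $\|G_i-G_j\|_F^2\le12E/\tau$. Together with (6), this proves the lemma for nonzero indices in either order.

Finally, let $j\ne0$. Then $B_{0j}=2-R_j\ge1$ and $B_{j0}\ge R_j-2+3\ge1$. Also $\|A_j\|_F^2\le5$, and

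$$\|G_0-G_j\|_F^2\le2\cdot18+2(2+4/\tau)\le48/\tau.$$

This covers the remaining pairs. ∎

Take $\mu=1/112$ and $\rho=384/\tau$, so that $\rho/\mu=\kappa$. Since $\rho\ge3\mu$, the right-hand side in Lemma A.3 is at most

$$\mu\|A_i-A_j\|_F^2+\frac2\rho\|G_i-G_j\|_F^2\le B_{ij}.$$

Hence a function $R$ of condition number at most $\kappa$ interpolates all the triples. Its minimizer is the rank-one matrix $A_\infty$, with value $0$.

It remains to check that Fast Greedy follows the trajectory. Iteration $0$ selects $v\propto a_1$. The rows of $A_1$ are multiples of $a_1^\top$, and $G_1a_1=0$, so $A_1$ is the unique solution of Step 3.

Suppose that the iterate is $A_t$, where $1\le t<r$. It has rank $t$, so the two factors span exactly its column and row spaces. Since $\|H_t\|_2<2s_t$, the top singular value of $G_t$ is simple and belongs to decoy $t$.

For odd $t$, Step 3 therefore searches over the matrices with columns in the span of $a_{t+1}$ and the first $t$ decoy coordinates. The columns of $A_{t+1}$ lie in this span, and those of $G_{t+1}$ are orthogonal to it. So $A_{t+1}$ is the unique minimizer. For even $t$, the same argument applies to rows.

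The output is thus $A_r$. It has rank $r$, and

$$\frac{R(A_r)}{R(\mathbf 0)}=\frac5{16}(1-\tau)^{2r}\ge\frac5{16}\,e^{-4\tau r}.$$

Since $\tau=43008/\kappa$, Theorem 2.2 follows. ∎
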